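\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{defn}{Definition}
\newenvironment{prf}{\emph{Proof: }}{\hfill QED.\par\medskip}
\newcommand{\F}{\mathbb{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}
\title{Superquadratic Lower Bounds on Sizes of Permutation Arrays of
Prime Power Length $q$ and Distance $q-3$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $P(n,d)$ be the largest number of permutations of $n$ symbols with
pairwise Hamming distance at least $d$. For prime powers $q$, Yang, Chen
and Yuan proved $P(q,q-3)\geq 2q(q-1)$ by deleting a symbol from
$PGL(2,q)$. Bounds of order $q^3$ are known unless $q\equiv1\pmod 6$, and
in that case Bereg et al.\ reached the order $q^2\log q$. We improve this
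by a power of $q$. First we give a construction in which different
codewords delete different symbols. Next we combine it with a recursion
on binary digits to prove $P(q,q-3)\geq q^{7/3}/128$ for every prime
$q\geq5$. Finally we prove $P(q,q-3)\geq q^{15/7}/160$ for every prime
power $q\geq5$.
\end{abstract}

\section{Introduction}

Let $\Omega$ be a set of $n$ symbols. The distance between two
permutations of $\Omega$ is the number of points at which they take
different values. An $(n,d)$ permutation array (PA) is a family of
permutations of $\Omega$ with pairwise distance at least $d$, and
$P(n,d)$ is the largest size of such a family.

PAs serve as codes for power line communication~\cite{CCD}. For $d$ close
to $n$, the best known arrays come from finite fields and sharply
transitive groups, which exist only for special lengths. So one wants to
know how much of such an array survives a change of length. Yang, Chen
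and Yuan~\cite{YCY} studied the deletion of one symbol. Applied to
$PGL(2,q)$, their method keeps about $2q^2$ of the $q^3-q$ codewords at
distance $q-3$. In this correspondence we show that the exponent $2$ can
be raised by a fixed amount for all large prime powers $q$.

\subsection{Concepts and Notations}

Throughout, $q=p^h\geq5$ with $p$ prime, $\F_q$ is the field of order $q$,
and $e=2.718\ldots$. Two permutations \emph{agree} at $x$ if they have the
same value there. Thus the members of a $(q,q-3)$ PA agree pairwise in at
most three positions. The group $PGL(2,q)$ acts on $\F_q\cup\{\infty\}$,
and two of its elements agree in at most two positions. The elements that
move $\infty$ are
\begin{equation}\label{eq:mobius}
g(x)=K+\frac{r}{x-i},\qquad g(i)=\infty,\qquad g(\infty)=K,
\end{equation}
where $i,K,r\in\F_q$ and $r\neq0$.

For triples $\tau=(s,z,m)$ and $\tau'=(s',z',m')$ over a commutative ring,
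put
\[
\Delta(\tau,\tau')=z-z'-(s-s')(m+m').
\]

\begin{defn}
A set $\T\subseteq\F_q^3$ is \emph{separated} if $\Delta(\tau,\tau')\neq0$
for all $\tau,\tau'\in\T$ with $s\neq s'$. It has \emph{width at most $M$}
if at most $M$ values of $s$ occur in $\T$, and each pair $(s,z)$ occurs
with at most $M$ values of $m$.
\end{defn}

\subsection{Previous Work on the Lower Bounds on $P(q,q-3)$}

At distance $n-3$ the Gilbert--Varshamov bound stays bounded as $n$ grows.
The affine maps of $\F_q$ and the inequality $P(n,d)\leq n!/(d-1)!$
(see~\cite{CCD}) give
\begin{equation}\label{eq:trivial}
q(q-1)\leq P(q,q-3)\leq q(q-1)(q-2)(q-3).
\end{equation}

\begin{prop}[{\cite[Theorem 7, Corollary 2]{YCY}}]\label{prop:YCY}
For $n\geq d>3$ one has $P(n-1,d-3)\geq P(n,d)$ and
$P(n-1,d-2)\geq\frac2nP(n,d)$. In particular, $P(q,q-3)\geq2q(q-1)$.
\end{prop}

The first inequality comes from removing one fixed symbol from the cycle
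containing it, in every codeword. This operation is now called
\emph{contraction}. Bereg, Levy and Sudborough~\cite{BLS} used it to prove
$P(q,q-3)\geq q^3-q$ for $q\not\equiv1\pmod3$. For even $q$, monic quartic
permutation polynomials also give a bound of order $q^3$~\cite{CCD}. What
remains is $q\equiv1\pmod6$, which is the case tabulated
in~\cite[Table II]{YCY}. To our knowledge, the best bound for this class,
and for the primes in it, is due to Bereg, Miller, Mojica, Morales and
Sudborough.

\begin{prop}[\cite{BMMMS}]\label{prop:B}
There is a constant $c>0$ such that $P(q,q-3)\geq cq^2\log q$ for all
prime powers $q\equiv1\pmod6$ with $q\geq13$.
\end{prop}

They show that, for these $q$, the contractions of two maps
(\ref{eq:mobius}) agree in four positions exactly when
$r=r'=(i-i')(K-K')$. To gain a power of $q$ by contraction, one therefore
needs $q^{1+\epsilon}$ points of $\F_q^2$ whose differences avoid the
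hyperbola $xy=1$. Murphy and Petridis~\cite{MP} built sets of $q^{4/3}$
points that miss a distance, using vector spaces over a subfield. Their
idea applies here when $\F_q$ has a suitable subfield
(Proposition~\ref{prop:subfield} below). We know of no such sets over
prime fields.

\subsection{Our New Results}

Our main result concerns primes.

\begin{thm}\label{thm:prime}
For every prime $q\geq5$,
\[
P(q,q-3)\geq \frac{q^{7/3}}{128}.
\]
\end{thm}

The method extends to other fields, with smaller exponents.

\begin{thm}\label{thm:powers}
Let $q=p^h\geq5$.
\begin{itemize}
\item[(a)] If $h=2$, then $P(q,q-3)\geq q^{9/4}/160$.
\item[(b)] If $h\geq8$, then
$P(q,q-3)\geq q^2p^{2\lfloor(h+1)/9\rfloor}/20$.
\end{itemize}
\end{thm}

\begin{thm}\label{thm:all}
For every prime power $q\geq5$,
\[
P(q,q-3)\geq \frac{q^{15/7}}{160}.
\]
\end{thm}

These bounds are improvements only for large $q\equiv1\pmod6$. We have not
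optimized the constants, and the proofs involve a random choice.

The main new step is to abandon the common deleted symbol. We fix a
function $S$, and the map (\ref{eq:mobius}) loses the symbol $S(i)$. Four
agreements between two codewords then force an equation $\Delta=0$. A
separated set excludes this equation when the deleted symbols differ. When
they coincide, a random $S$ makes conflicts rare. This gives the following
reduction, which is proved in Section~II.

\begin{thm}\label{thm:reduction}
Let $q\geq5$ be a prime power and let $M$ be an integer with
$2\leq M\leq q$. If $\T\subseteq\F_q^3$ is separated and has width at most
$M$, then
\[
P(q,q-3)\geq\frac{q\,|\T|}{20M}.
\]
\end{thm}

Sections~III and~IV construct separated sets, and they draw on earlier
ideas. With $y=z-sm$, the expression $\Delta$ becomes the symplectic form
$y-y'-(sm'-s'm)$. So separated sets are a relaxation of partial ovoids of
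the quadrangle $W(3,q)$, for which see~\cite{CDPS}. Section~III iterates
the classical ovoid of $W(3,2)$ digit by digit. This is in the spirit of
Ruzsa's sets without square differences~\cite{Ruzsa} and of the
self-affine configurations of Logunov and Zakharov~\cite{LZ}. Hunter,
Pohoata, Verstraete and Zhang~\cite{HPVZ} transferred digit constructions
from a box of integers to $\F_p$ to obtain large point-line matchings, and
we use the same transfer. The norm identity in Section~IV underlies the
Desarguesian ovoid~\cite{Kantor}, and a form of it appears
in~\cite[Theorem 3.7]{CDPS}. Finally, reserving a class of positions for
each group of codewords resembles the partition and extension
method~\cite{PE}.

\section{Improved Contraction by Varying the Deleted Symbol}

Let $i\in\F_q$ and $\tau=(s,z,m)\in\F_q^3$ with $zm\neq0$. To the pair
$v=(i,\tau)$ we attach
\[
a=i+\frac1m,\qquad K=s-\frac zm,\qquad g(x)=K+\frac{z}{m^2(x-i)}.
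\]
Then $g\in PGL(2,q)$ sends the three distinct points $i,a,\infty$ to
$\infty,s,K$ respectively. Hence it maps $\F_q\setminus\{i,a\}$
bijectively onto $\F_q\setminus\{s,K\}$, and
\[
\pi_v(x)=
\begin{cases}
s,&x=i,\\
K,&x=a,\\
g(x),&x\in\F_q\setminus\{i,a\}
\end{cases}
\]
is a permutation of $\F_q$. The objects attached to a second pair
$v'=(i',\tau')$ are written $a',K',g'$.

\begin{defn}
Let $S:\F_q\to\F_q$ be a function. The pair $v=(i,\tau)$ is
\emph{compatible} with $S$ if $\pi_v(x)=S(x)$ holds for $x=i$ and for no
other $x$.
\end{defn}

\begin{lem}\label{lem:four}
Let $v\neq v'$ be compatible with $S$. If $\pi_v$ and $\pi_{v'}$ agree in
at least four positions, then $g'(a)=K$ and $g(a')=K'$.
\end{lem}
\begin{prf}
Given $S$, the map $g$ determines $v$. Indeed it determines in turn
$i=g^{-1}(\infty)$, $s=S(i)$, $a=g^{-1}(s)$, $m=1/(a-i)$ and
$z=m(s-g(\infty))$. So $g\neq g'$.

Suppose that $\pi_v$ and $\pi_{v'}$ agree at $x\notin\{a,a'\}$. We claim
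that $g(x)=g'(x)$. This is clear if $x\notin\{i,i'\}$. If $x=i$, then
$\pi_{v'}(i)=\pi_v(i)=S(i)$. Compatibility of $v'$ gives $i=i'$, and so
$g(x)=g'(x)=\infty$. The case $x=i'$ is symmetric.

There are therefore at most two agreements outside $\{a,a'\}$. It follows
that $a\neq a'$ and that the permutations agree at both points. If $a=i'$,
then $\pi_v(a)=\pi_{v'}(i')=S(a)$, which is impossible because $v$ is
compatible and $a\neq i$. Thus $a\notin\{i',a'\}$, and
$g'(a)=\pi_{v'}(a)=\pi_v(a)=K$. By symmetry $g(a')=K'$.
\end{prf}

\begin{lem}\label{lem:equations}
If $g'(a)=K$ and $g(a')=K'$, then $\Delta(\tau,\tau')=0$. If in addition
$s=s'$, then
\begin{equation}\label{eq:same}
z=z'\qquad\text{and}\qquad (a-a')(m-m')=1.
\end{equation}
\end{lem}
\begin{prf}
The hypotheses read
\begin{equation}\label{eq:two}
(a-i')(K-K')=\frac{z'}{m'^2},\qquad (a'-i)(K'-K)=\frac{z}{m^2}.
\end{equation}
Subtracting the second equation from the first gives
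\[
(K-K')\left(\frac1m+\frac1{m'}\right)=\frac{z'}{m'^2}-\frac z{m^2}.
\]
Since $K-K'=s-s'-z/m+z'/m'$, the left side equals
\[
\frac{(s-s')(m+m')-(z-z')}{mm'}+\frac{z'}{m'^2}-\frac z{m^2}.
\]
Hence $\Delta(\tau,\tau')=0$.

If $s=s'$, this gives $z=z'$, and so $K-K'=z(m-m')/(mm')$. The first
equation of (\ref{eq:two}) becomes $(a-a'+1/m')(m-m')=m/m'$, that is,
$(a-a')(m-m')=1$.
\end{prf}

The next lemma allows us to ignore the condition $zm\neq0$ when we
construct separated sets.

\begin{lem}\label{lem:shift}
If $\T\subseteq\F_q^3$ is separated and has width at most $M$, then some
separated set of width at most $M$ has at least $\frac{16}{25}|\T|$
triples, all with $zm\neq0$.
\end{lem}
\begin{prf}
For $\mu,\zeta\in\F_q$, the bijection
$(s,z,m)\mapsto(s,z+2\mu s+\zeta,m+\mu)$ preserves $\Delta$ and width. For
uniformly random $(\mu,\zeta)$, the last two entries of the image of a
given triple are both nonzero with probability $(1-1/q)^2\geq16/25$.
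Choose $(\mu,\zeta)$ for which at least the average number of images have
this property, and discard the other images.
\end{prf}

\emph{Proof of Theorem~\ref{thm:reduction}:}
Let $\T^*$ be the set given by Lemma~\ref{lem:shift}. Choose
$\Sigma\subseteq\F_q$ of size $M$ containing all its first entries. Choose
the values $S(x)$, $x\in\F_q$, independently and uniformly from $\Sigma$.
Let $\mathcal{G}$ be the graph whose vertices are the pairs in
$\F_q\times\T^*$ compatible with $S$. Two vertices are adjacent when their
permutations agree in at least four positions. An independent set of
$\mathcal{G}$ gives a $(q,q-3)$ PA of the same size. The Caro--Wei
theorem~\cite{AS} says that every graph has an independent set of size at
least $\sum_v1/(1+\deg v)$. So, for every $S$,
\begin{equation}\label{eq:CW}
P(q,q-3)\geq\sum_{v\in V(\mathcal{G})}\frac1{1+\deg v}.
\end{equation}

Fix $v=(i,(s,z,m))\in\F_q\times\T^*$, and let $A_v$ be the event that $v$
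is a vertex. The permutation $\pi_v$ does not depend on $S$. It takes a
value in $\Sigma$ at exactly $M$ positions, one of which is $i$. Therefore
\[
\Pr(A_v)=\frac1M\left(1-\frac1M\right)^{M-1}\geq\frac1{eM}.
\]
The event $A_v$ restricts each value of $S$ separately. Given $A_v$, the
value $S(x)$ at a position $x\neq i$ is uniform on
$\Sigma\setminus\{\pi_v(x)\}$. Thus
\begin{equation}\label{eq:cond}
\Pr(S(x)=s\mid A_v)\leq\frac1{M-1}\qquad(x\neq i).
\end{equation}

Suppose that $v'$ is a neighbor of $v$. Lemmas~\ref{lem:four}
and~\ref{lem:equations} give $\Delta(\tau,\tau')=0$, so $s'=s$ because
$\T^*$ is separated. Then (\ref{eq:same}) gives $z'=z$, $m'\neq m$ and
\[
i'=i+\frac1m-\frac1{m'}-\frac1{m-m'}.
\]
So $v'$ is determined by $v$ and $m'$. By the width condition, $v'$ lies
in a list of at most $M-1$ candidates, and this list does not depend on
$S$. At most two candidates have $i'=i$, since this requires
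$m'^2-mm'+m^2=0$. Any other candidate is a vertex only if $S(i')=s$. By
(\ref{eq:cond}),
\[
\mathbb{E}[\deg v\mid A_v]\leq2+\frac{M-1}{M-1}=3.
\]
Jensen's inequality gives $\mathbb{E}[1/(1+\deg v)\mid A_v]\geq1/4$.
Taking expectations in (\ref{eq:CW}), we obtain
\[
P(q,q-3)\geq\frac{q|\T^*|}{4eM}\geq\frac{4q|\T|}{25eM}
\geq\frac{q|\T|}{20M}.
\]
\hfill QED.

\section{Improved Lower Bounds by Binary Digits}

Theorem~\ref{thm:reduction} gains a factor of order $M$ over $q^2$ when
$|\T|$ has order $qM^2$. So a constant fraction of all $z$ should occur
with each of the $M$ values of $s$. Over the integers, the next lemma
allows every pair $(s,z)$, at the price of one congruence on $m$.

\begin{lem}\label{lem:digits}
For every $k\geq0$ there is a function
$f_k:\mathbb{Z}^2\to\{0,1,\ldots,2^k-1\}$ with the following property. If
$\tau,\tau'\in\mathbb{Z}^3$ satisfy
\[
m\equiv f_k(s,z),\qquad m'\equiv f_k(s',z')\pmod{2^k}
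\]
and $\Delta(\tau,\tau')=0$, then $s\equiv s'\pmod{2^k}$.
\end{lem}
\begin{prf}
We use induction on $k$, starting from $f_0=0$. Given $(s,z)$, define
$\sigma,\mu\in\{0,1\}$ and $\zeta\in\{0,1,2,3\}$ by
\[
\sigma\equiv s\pmod2,\qquad \mu\equiv s+z\pmod2,\qquad
\zeta\equiv z\pmod4.
\]
There are unique integers $s_1,z_1$ with
\[
s=2s_1+\sigma,\qquad z=4z_1+4\mu s_1+\zeta.
\]
Put $f_{k+1}(s,z)=2f_k(s_1,z_1)+\mu$.

Let $\tau,\tau'$ satisfy the hypotheses for $k+1$. Then $m=2m_1+\mu$ with
$m_1\equiv f_k(s_1,z_1)\pmod{2^k}$. Write $\tau_1=(s_1,z_1,m_1)$, and use
primes for the same quantities formed from $\tau'$. Since
$z\equiv\sigma+\mu\pmod2$, reducing $\Delta(\tau,\tau')=0$ modulo $2$
gives
\[
(\sigma+\sigma')+(\mu+\mu')+(\sigma+\sigma')(\mu+\mu')\equiv0\pmod2.
\]
The only zero of $X+Y+XY$ over $\F_2$ is $(0,0)$. Hence $\sigma=\sigma'$
and $\mu=\mu'$. Consequently
\begin{align*}
z-z'&=4(z_1-z_1')+4\mu(s_1-s_1')+\zeta-\zeta',\\
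(s-s')(m+m')&=4(s_1-s_1')(m_1+m_1')+4\mu(s_1-s_1').
\end{align*}
Subtracting, we get $0=4\Delta(\tau_1,\tau_1')+\zeta-\zeta'$. As
$|\zeta-\zeta'|<4$, this forces $\Delta(\tau_1,\tau_1')=0$. By induction
$s_1\equiv s_1'\pmod{2^k}$, and so $s\equiv s'\pmod{2^{k+1}}$.
\end{prf}

\emph{Proof of Theorem~\ref{thm:prime}:}
For $q<32$ the bound follows from (\ref{eq:trivial}). Let $q\geq32$, and
let $M=2^k$ be the largest power of two with $4M^3\leq q$. Then $M\geq2$
and $M>(q/32)^{1/3}$. Consider the integer triples with
\[
0\leq s<M,\qquad 0\leq z<q/2,\qquad 0\leq m<M^2,\qquad
m\equiv f_k(s,z)\pmod M.
\]
They are distinct modulo $q$, and each $(s,z)$ occurs with exactly $M$
values of $m$. Their image $\T\subseteq\F_q^3$ therefore has width at most
$M$, and $|\T|\geq qM^2/2$.

Any two of these triples satisfy $|\Delta|<q/2+2M^3\leq q$. So if $\Delta$
vanishes modulo $q$, it vanishes in $\mathbb{Z}$. Lemma~\ref{lem:digits}
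then gives $s\equiv s'\pmod M$, that is, $s=s'$. Thus $\T$ is separated.
By Theorem~\ref{thm:reduction} and $32^{1/3}<3.2$,
\[
P(q,q-3)\geq\frac{q^2M}{40}\geq\frac{q^{7/3}}{128}.
\]
\hfill QED.

\medskip
\emph{Proof of Theorem~\ref{thm:powers}(a):}
For $p<16$ the bound follows from (\ref{eq:trivial}). Otherwise let
$M=2^k$ be the largest power of two with $4M^2\leq p$. Then $M\geq2$ and
$M>\sqrt p/4$. Identify $\F_p$ with $\{0,\ldots,p-1\}$, and fix a nonzero
$\F_p$-linear map $\lambda:\F_q\to\F_p$. Its fibers have size $p\geq M$.
For each $s\in\{0,\ldots,M-1\}$ and each $z\in\F_q$ with $\lambda(z)<p/2$,
choose $M$ elements $m$ with $\lambda(m)=f_k(s,\lambda(z))$. The resulting
set $\T$ has width at most $M$, and $|\T|\geq qM^2/2$.

Suppose that $\Delta(\tau,\tau')=0$ with $\tau,\tau'\in\T$. Since
$s-s'\in\F_p$, applying $\lambda$ shows that $p$ divides the integer
\[
\lambda(z)-\lambda(z')-(s-s')(\lambda(m)+\lambda(m')).
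\]
Its absolute value is less than $p/2+2M^2\leq p$, so it is zero.
Lemma~\ref{lem:digits} gives $s=s'$. Hence $\T$ is separated, and
Theorem~\ref{thm:reduction} gives
$P(q,q-3)\geq q^2M/40\geq q^{9/4}/160$.
\hfill QED.

\medskip
The next proposition shows how much other separated sets could add.

\begin{prop}\label{prop:limit}
Let $\T\subseteq\F_q^3$ be nonempty, separated and of width at most $M$.
Then $q|\T|/M\leq q^{5/2}$. If $s$ takes $A$ values on $\T$, $m$ takes $B$
values on $\T$, and $AB\leq q$, then $q|\T|/M\leq q^{7/3}$.
\end{prop}
\begin{prf}
Two triples with the same pair $(m,z-2ms)$ have $\Delta=0$. In $\T$ they
must have the same $s$, and so they are equal. Thus $|\T|\leq Bq$. The
width condition gives $|\T|\leq AqM$ and $A\leq M$. Hence
\[
q|\T|/M\leq q^2\min(A,B/A).
\]
The minimum is at most $B^{1/2}\leq q^{1/2}$, and also at most
$(AB)^{1/3}$.
\end{prf}

\emph{Remark:} The proof of Theorem~\ref{thm:prime} keeps $AB\leq q$ so
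that the products $(s-s')(m+m')$ do not wrap around modulo $q$. Under that
restriction, $7/3$ is the best exponent that Theorem~\ref{thm:reduction}
can give. Proposition~\ref{prop:limit} limits the method only, and is not
an upper bound on $P(q,q-3)$.

\section{Lower Bounds for the Remaining Prime Powers}

For large $h$ we use $\F_p[t]$ in place of $\mathbb{Z}$, and a cubic norm
in place of binary digits.

\begin{lem}\label{lem:norm}
Let $u$ be a prime power. Let $\Tr$ and $N$ be the trace and norm from
$\F_{u^3}$ to $\F_u$, and put $s^\#=s^{u+u^2}$. Then
\[
\mathcal{O}=\{(s,z,m)\in\F_{u^3}^3:\ \Tr(z)=2N(s),\ m=s^\#\}
\]
is separated.
\end{lem}
\begin{prf}
Expanding the product of the three conjugates of $s-s'$ gives
\[
N(s-s')=N(s)-\Tr(s's^\#)+\Tr(s(s')^\#)-N(s').
\]
Since $\Tr(ss^\#)=3N(s)$, it follows that
\[
\Tr\bigl((s-s')(s^\#+(s')^\#)\bigr)=2N(s)-2N(s')+N(s-s').
\]
So any $\tau,\tau'\in\mathcal{O}$ satisfy
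$\Tr\Delta(\tau,\tau')=-N(s-s')$, which is nonzero for $s\neq s'$.
\end{prf}

\emph{Proof of Theorem~\ref{thm:powers}(b):}
Put $c=\lfloor(h+1)/9\rfloor\geq1$, $u=p^c$ and $M=u^3$. Choose
irreducible polynomials $F,G\in\F_p[t]$ of degrees $h$ and $3c$. Identify
$\F_p[t]/(F)$ with $\F_q$, and $\F_p[t]/(G)$ with $\F_{u^3}$. Consider the
triples of polynomials with
\[
\deg s<3c,\qquad \deg z<h,\qquad \deg m<6c
\]
whose reduction modulo $G$ lies in $\mathcal{O}$. There are $M$ choices of
$s$. The map $z\mapsto\Tr(z\bmod G)$ is $\F_p$-linear and onto $\F_u$, so
each $s$ admits $q/u$ choices of $z$. Each $(s,z)$ admits $p^{6c-3c}=M$
choices of $m$. Since $6c\leq h$, these triples are distinct modulo $F$.
Their image $\T\subseteq\F_q^3$ has width at most $M$ and size $qM^2/u$.

For any two of the triples, $\deg\Delta\leq\max(h-1,9c-2)<h$. If $F$
divides $\Delta$, then $\Delta$ is the zero polynomial, and so it also
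vanishes modulo $G$. Lemma~\ref{lem:norm} gives $s\equiv s'\pmod G$, that
is, $s=s'$. Thus $\T$ is separated, and Theorem~\ref{thm:reduction} gives
\[
P(q,q-3)\geq\frac{q^2M}{20u}=\frac{q^2p^{2c}}{20}.
\]
\hfill QED.

\medskip
For the remaining values of $h$, ordinary contraction is enough. The next
proposition combines the criterion of~\cite{BMMMS} with the subspace idea
of~\cite{MP}, and the credit for it belongs to those works.

\begin{prop}\label{prop:subfield}
If $q=u^\ell$ with $u$ a prime power and $\ell\geq3$, then
$P(q,q-3)\geq q^2u/2$.
\end{prop}
\begin{prf}
Write $\F_q=\F_u(\theta)$, and let $\phi\in\F_u[t]$ be irreducible of
degree $\ell-1$. Consider the $\F_u$-subspaces
\[
U=\phi(\theta)^{-1}\langle1,\theta\rangle,\qquad
W=\langle1,\theta,\ldots,\theta^{\ell-2}\rangle.
\]
No product of an element of $U$ and an element of $W$ equals $1$. Indeed,
$\theta$ has degree $\ell$, so such an equality would write $\phi$ as a
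product of polynomials of degrees at most $1$ and at most $\ell-2$.

Take all pairs $v=(a-1/m,(0,z,m))$ with $a\in U$, $m\in W\setminus\{0\}$
and $z\neq0$. Each is compatible with the constant function $S=0$, since
$\pi_v$ takes the value $0$ only at $i=a-1/m$. No two of them satisfy
(\ref{eq:same}). By Lemmas~\ref{lem:four} and~\ref{lem:equations}, they
give a $(q,q-3)$ PA of size $(q-1)u^2(u^{\ell-1}-1)\geq q^2u/2$.
\end{prf}

\emph{Proof of Theorem~\ref{thm:all}:}
The cases $h=1$ and $h=2$ follow from Theorems~\ref{thm:prime}
and~\ref{thm:powers}(a). For $3\leq h\leq7$, $h=15$ and $h=16$, apply
Proposition~\ref{prop:subfield} with $\ell=h$, $\ell=3$ and $\ell=4$
respectively. In each case $u\geq q^{1/7}$.

For the other $h$, put $c=\lfloor(h+1)/9\rfloor$. If $8\leq h\leq14$, then
$c=1$ and $h\leq14c$. If $h\geq17$, then $c\geq2$ and $h\leq9c+7\leq14c$.
So $p^{2c}\geq q^{1/7}$, and Theorem~\ref{thm:powers}(b) applies.
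\hfill QED.

\medskip
Table~\ref{tab:compare} compares the orders of growth. When $3$ or $4$
divides $h$, Proposition~\ref{prop:subfield} is stronger than
Theorem~\ref{thm:powers}(b). The latter is needed when $h$ has no small
divisor, for instance when $h$ is a large prime. With our constants,
Theorem~\ref{thm:prime} exceeds $2q(q-1)$ for all primes $q>2^{24}$. We do
not know whether $P(q,q-3)$ has order at least $q^3$ for
$q\equiv1\pmod6$, as it does for the other prime powers.

\begin{table}[h]
\centering
\caption{Orders of lower bounds on $P(q,q-3)$ for $q=p^h\equiv1\pmod6$}
\label{tab:compare}
\begin{tabular}{|l|c|c|c|}
\hline
 & Proposition~\ref{prop:YCY} & Proposition~\ref{prop:B}
 & Theorems~\ref{thm:prime}--\ref{thm:all}\\
\hline
$h=1$ & $q^2$ & $q^2\log q$ & $q^{7/3}$\\
$h=2$ & $q^2$ & $q^2\log q$ & $q^{9/4}$\\
$h\to\infty$ & $q^2$ & $q^2\log q$ & $q^{20/9-o(1)}$\\
every $h$ & $q^2$ & $q^2\log q$ & $q^{15/7}$\\
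\hline
\end{tabular}
\end{table}

\begin{thebibliography}{99}

\bibitem{YCY}
L.~Yang, K.~Chen, and L.~Yuan, ``New lower bounds on sizes of permutation
arrays,'' arXiv:0801.3986, 2008.

\bibitem{CCD}
W.~Chu, C.~J. Colbourn, and P.~Dukes, ``Constructions for permutation
codes in powerline communications,'' \emph{Des. Codes Cryptogr.}, vol.~32,
pp.~51--64, 2004.

\bibitem{BLS}
S.~Bereg, A.~Levy, and I.~H. Sudborough, ``Constructing permutation arrays
from groups,'' \emph{Des. Codes Cryptogr.}, vol.~86, 2018;
arXiv:1511.04494.

\bibitem{BMMMS}
S.~Bereg, Z.~Miller, L.~G. Mojica, L.~Morales, and I.~H. Sudborough, ``New
lower bounds for permutation arrays using contraction,'' \emph{Des. Codes
Cryptogr.}, vol.~87, 2019; arXiv:1804.03768.

\bibitem{MP}
B.~Murphy and G.~Petridis, ``An example related to the
Erd\H{o}s--Falconer question over arbitrary finite fields,''
arXiv:1905.05634, 2019.

\bibitem{CDPS}
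M.~Ceria, J.~De~Beule, F.~Pavese, and V.~Smaldore, ``On large partial
ovoids of symplectic and Hermitian polar spaces,'' arXiv:2203.04553, 2022.

\bibitem{Ruzsa}
I.~Z. Ruzsa, ``Difference sets without squares,'' \emph{Period. Math.
Hungar.}, vol.~15, pp.~205--209, 1984.

\bibitem{LZ}
A.~Logunov and D.~Zakharov, ``A fractal-like configuration of point-line
pairs for the minimal distance problem,'' preprint, 2025.

\bibitem{HPVZ}
Z.~Hunter, C.~Pohoata, J.~Verstraete, and S.~Zhang, ``Large point-line
matchings and small Nikodym sets,'' arXiv:2601.19879, 2026.

\bibitem{Kantor}
W.~M. Kantor, ``Ovoids and translation planes,'' \emph{Canad. J. Math.},
vol.~34, pp.~1195--1207, 1982.

\bibitem{PE}
S.~Bereg, L.~G. Mojica, L.~Morales, and I.~H. Sudborough, ``Constructing
permutation arrays using partition and extension,'' arXiv:1804.08252,
2018.

\bibitem{AS}
N.~Alon and J.~H. Spencer, \emph{The Probabilistic Method}, 2nd~ed. New
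York: Wiley, 2000.

\end{thebibliography}
\end{document}
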